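\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\uniform}{\mathcal{U}}
\newcommand{\brv}{\mathsf{BRVal}}
\newcommand{\pbr}{\mathsf{\widetilde{BR}}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Choosing Perturbations for Double Oracle in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Double Oracle adds i.i.d.\ noise to the utilities before each best-response step of Double Oracle. We ask which noise makes it generate good strategies soonest. We prove that in every zero-sum game with $n$ pure strategies, uniform noise about $\sqrt n$ times wider than the payoff range makes the average of the subgame equilibria an $\varepsilon$-Nash equilibrium after $O(\sqrt n\log^2 n/\varepsilon)$ iterations, with high probability. Without noise, $\Omega(n)$ iterations may be necessary. Up to the logarithmic factor, our bound is optimal among all noise distributions and all ways of mixing the generated strategies. Gumbel noise, which makes Fictitious Play logarithmic in $n$, is a poor choice here: at its best scale it needs $n^{1-\Theta(\varepsilon)}$ iterations.
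\end{abstract}

\section{Introduction}

\emph{Double Oracle} (DO) \citep{mcmahan} approximates a Nash equilibrium (NE) of a large zero-sum game by solving a subgame and enlarging it with best responses to the solution. It underlies \emph{Policy Space Response Oracles} \citep{lanctot} and is usually fast in practice. In the worst case, however, it has to generate all $n$ pure strategies before they can be mixed into an $\varepsilon$-NE \citep{zs}.

\citet{dh} proposed to perturb the utilities at random before each best response and called the result \emph{Stochastic Double Oracle} (SDO). They gave logarithmic bounds for SDO on two games that are hard for DO, using uniform noise of about the size of the payoffs. They also proved that \emph{Stochastic Fictitious Play} (SFP) with Gumbel noise needs only $O(\log n/\varepsilon^2)$ iterations in every game. For SDO in general games, they left open whether the stopping time is logarithmic.

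We study a different question. The expensive product of SDO is the collection of strategies it generates, and the last subgame equilibrium is only one way of mixing them. \emph{How soon can the generated strategies be mixed into an $\varepsilon$-NE, and which noise makes this happen soonest?}

The answer is $\widetilde\Theta(\sqrt n/\varepsilon)$ iterations, where the tilde hides factors polylogarithmic in $n$. It is attained by uniform noise so wide that it would seem to erase the game: for payoffs in $[0,1]$, the right width is about $\sqrt n$. With this noise, the subgame equilibria have total regret $O(\sqrt n\log^2 n)$ however long SDO runs, so it suffices to average them (Theorem~\ref{th:uniform}). To our knowledge, this is the first bound sublinear in $n$ that holds for DO or SDO in all games. Conversely, for every continuous noise distribution there is a game in which the first $\Omega(\sqrt n)$ generated strategies are insufficient, whichever subgame equilibria are selected (Theorem~\ref{th:lower}). For the worst selection, this grows to $\Omega(\sqrt n/\varepsilon)$ (Theorem~\ref{th:eps}). In particular, the stopping time of SDO is not logarithmic.

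We also determine how the two noise families of \citet{dh} behave at every scale; see Table~\ref{tab}. Finally, we show that wide uniform noise is cheap, because an oracle call has to inspect only $O(\sqrt n)$ pure strategies in expectation.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Noise & Iterations & Reference\\
\hline
none & $\Theta(n)$ & \citet{zs}\\
Gumbel, best scale & $n^{1-\Theta(\varepsilon)}$ & Theorems~\ref{th:gumbel} and~\ref{th:lower}\\
uniform of width $w\in[1,n]$ & $\widetilde\Theta(w+n/w)$ & Theorems~\ref{th:uniform} and~\ref{th:lower}\\
best distribution & $\widetilde\Theta(\sqrt n)$ & Theorems~\ref{th:uniform}, \ref{th:lower} and~\ref{th:eps}\\
\hline
\end{tabular}
\caption{Worst-case number of iterations for a fixed small $\varepsilon$. The upper bounds hold for the average of the subgame equilibria. The lower bounds hold for every mixture of the generated strategies.}
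\label{tab}
\end{table}

\section{Related Work}

The lower bound of \citet{zs} has recently been extended. \citet{lh} show that with exact best responses, the bigger-number game requires $\Omega(n)$ iterations for every way of mixing the current strategies. \citet{global} measure the generated sets by their best mixture, as we do. They prove a linear lower bound for reaching an exact NE with any rule that sees only the subgame. Both results concern unperturbed oracles. Online Double Oracle \citep{odo} averages its iterates, but it replaces the subgame solver by a no-regret learner; see also \citet{vdo}. Its rate $O(\sqrt{k\log k/T})$ depends on the number $k$ of generated strategies, for which the a priori bound is $n$.

\citet{hk} solve games in time $\widetilde O(\sqrt n/\varepsilon^2)$ with exact best responses and a hierarchy of multiplicative-weights learners. They also prove that the dependence on $n$ is optimal for exact oracles. Their lower bound does not apply to perturbed oracles, as SFP shows. Their algorithm balances random guessing against greedy steps, an idea going back to \citet{aldous}. Wide uniform noise strikes a similar balance within a single oracle call.

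Our upper bounds use the principle that a solution satisfying a random sample of constraints violates few others. It is the basis of $\varepsilon$-nets \citep{hw}, of the algorithm of \citet{clarkson}, and of constraint sampling \citep{dfvr}. We combine it with sparse mixed strategies \citep{althofer,ly}, as in the margin bounds of \citet{sfbl}. The difficulty in our setting is that SDO draws each constraint from a different distribution, which depends on the current solution and may be unrelated to the earlier ones.

\section{Background}

We mostly follow the notation of \citet{dh}. We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\ind{\cdot}$ is the indicator of a condition. The standard basis vectors are $\bm e_i$, and $\Delta_S$ is the set of probability distributions on $S$. A \emph{game of size $n$} is a matrix $\bm M$ with entries in $[0,1]$, at most $n$ rows and at most $n$ columns. Throughout, $n\ge6$ and $L=\ln n$.

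The row player minimizes and the column player maximizes $\bm M(\bm p,\bm q)=\bm p^\top\bm M\bm q$. We identify a pure strategy $i$ with $\bm e_i$. The subgame with rows $R$ and columns $C$ is $\bm M[R,C]$. Put
\[
\brv_r(\bm q)=\min_i\bm M(i,\bm q),\quad
\brv_c(\bm p)=\max_j\bm M(\bm p,j),\quad
\gap(\bm p,\bm q)=\brv_c(\bm p)-\brv_r(\bm q).
\]
A pair $\tuple{\bm p,\bm q}$ is an \emph{$\varepsilon$-NE} if neither player can improve by more than $\varepsilon$. A pair with gap at most $\varepsilon$ is an $\varepsilon$-NE, and an $\varepsilon$-NE has gap at most $2\varepsilon$.

Given a noise distribution, the \emph{perturbed best responses} are
\[
\pbr_r(\bm q)=\argmin_i\,(\bm M(i,\bm q)-z_i),\qquad
\pbr_c(\bm p)=\argmax_j\,(\bm M(\bm p,j)+z'_j).
\]
The noise variables are i.i.d.\ and drawn afresh in each call. Ties are broken uniformly at random. They have probability zero if the distribution is \emph{continuous}, i.e., has no atoms. Shifting the noise has no effect, so $\uniform(0,w)$ represents all uniform distributions of width $w$. With Gumbel noise of scale $\beta$, the row $i$ is returned with probability proportional to $\exp(-\bm M(i,\bm q)/\beta)$; this is the Gumbel-max trick \citep[Lemma~1]{dh}.

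The first lemma collects what we need about the oracles. The threshold in its second item has the same form as that of the sparsemax map \citep{sparsemax}.

\begin{lemma}\label{l:oracle}
Let $\bm x$ be a real vector, let $\bm z$ have i.i.d.\ components, and let $\mu$ be the distribution of $\argmax_i(x_i+z_i)$.
\begin{enumerate}
\item If $x_i\ge x_j$, then $\mu(i)\ge\mu(j)$.
\item Let the noise be $\uniform(0,w)$, and let $\theta$ be the unique number with $\sum_i(x_i-\theta)_+=w/2$. Then $\mu(i)\ge(x_i-\theta)_+/(2w)$ for all $i$.
\item Let the noise be $\uniform(0,w)$, let $s\ge0$, and let $J$ be a set of indexes with $i\notin J$. Then $P(z_i+s\ge\max_{j\in J}z_j)\le s/w+1/(|J|+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, break ties by secondary i.i.d.\ continuous variables. Exchanging the variables of $i$ and $j$ preserves the joint distribution and turns every outcome in which $j$ wins into one in which $i$ wins.

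For the second item, the events $x_i+z_i>\theta+w$ are independent. Their probabilities are $(x_i-\theta)_+/w$ and sum to $1/2$. Hence the $i$-th event is the only one to occur with probability at least $(x_i-\theta)_+/(2w)$, and in that case $i$ wins.

For the third item, the probability equals $1/(|J|+1)$ if $s=0$. Replacing $z_i$ by $z_i+s$ changes its distribution by at most $s/w$ in total variation.
\end{proof}

We call a mixed strategy \emph{$k$-uniform} if it is the average of $k$ pure strategies, with repetitions allowed. The next lemma is due to \citet{althofer} and \citet{ly}.

\begin{lemma}\label{l:sparse}
Let $\gamma\in(0,1]$ and $k=\lceil3L/\gamma^2\rceil$. For every $\bm q$, there is a $k$-uniform $\hat{\bm q}$ such that $|\bm M(i,\hat{\bm q})-\bm M(i,\bm q)|\le\gamma/2$ for all rows $i$.
\end{lemma}
\begin{proof}
Average $k$ independent samples from $\bm q$. By Hoeffding's inequality, this fails with probability at most $2ne^{-k\gamma^2/2}\le2/\sqrt n<1$.
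\end{proof}

\section{Averaged Stochastic Double Oracle}

Algorithm~\ref{alg} generates the same strategies as SDO. It differs only in running for a prescribed number of iterations and returning averages. The \emph{solver} getNash may return any NE of the subgame. Its choice may be random and may depend on the whole game and on the past, but not on future noise.

\begin{algorithm}[h]
\caption{Averaged Stochastic Double Oracle}\label{alg}
\begin{algorithmic}
\Require an initial row $i_0$ and column $j_0$; a noise distribution; $T\ge1$
\State $R_1\gets\{i_0\}$, $C_1\gets\{j_0\}$
\For{$t=1,\dots,T$}
\State $\tuple{\bm p_t,\bm q_t}\gets\mathrm{getNash}(\bm M[R_t,C_t])$
\State $i_t\gets\pbr_r(\bm q_t)$, $R_{t+1}\gets R_t\cup\{i_t\}$
\State $j_t\gets\pbr_c(\bm p_t)$, $C_{t+1}\gets C_t\cup\{j_t\}$
\EndFor
\State \Return $\tuple{\bar{\bm p}_T,\bar{\bm q}_T}=\tuple{\frac1T\sum_{t}\bm p_t,\frac1T\sum_{t}\bm q_t}$
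\end{algorithmic}
\end{algorithm}

For the analysis, we let the loop run forever. Let $v_t$ be the value of the $t$-th subgame. Define the \emph{advantages} of a row $i$ and a column $j$ by
\[
a_t(i)=v_t-\bm M(i,\bm q_t),\qquad b_t(j)=\bm M(\bm p_t,j)-v_t .
\]
Then $a_t(i)\le1$ for all rows, and $a_t(i)\le0$ for $i\in R_t$. The gap of the output is the total regret divided by $T$:
\begin{equation}\label{eq:regret}
T\cdot\gap(\bar{\bm p}_T,\bar{\bm q}_T)=\max_i\sum_{t=1}^Ta_t(i)+\max_j\sum_{t=1}^Tb_t(j).
\end{equation}
It suffices to bound the first term, as the column player is the row player of $\bm 1-\bm M^\top$.

Let $\mu_t$ be the distribution of $i_t$ conditional on the history up to and including the choice of $\tuple{\bm p_t,\bm q_t}$. Put $\nu_t=\mu_1+\dots+\mu_t$. We view $\nu_t$ both as a vector and as a measure on the rows. The next lemma says that the rows which are still profitable have so far received little probability.

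\begin{lemma}\label{l:net}
For any noise distribution, the following statements hold for all $t$ simultaneously with probability at least $1-1/(2n)$.
\begin{enumerate}
\item $\nu_t(i)\le4L$ for every row $i\notin R_t$.
\item $\nu_t(\{i\mid a_t(i)>\gamma\})\le20L^2/\gamma^2$ for every $\gamma>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a set $S$ of rows and $x>0$. Put $Z_0=1$ and $Z_t=e^{\nu_t(S)}\ind{i_1,\dots,i_t\notin S}$. Since $(1-u)e^u\le1$, this is a nonnegative supermartingale. By the maximal inequality, it reaches $e^x$ with probability at most $e^{-x}$. If $R_t\cap S=\emptyset$, then $Z_{t-1}=e^{\nu_{t-1}(S)}$. Thus, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:hazard}
\nu_t(S)\le x+1\quad\text{for all $t$ such that }R_t\cap S=\emptyset .
\end{equation}

For $k\ge1$, let $\mathcal S_k$ consist of the nonempty sets $\{i\mid\bm M(i,\hat{\bm q})<\tau\}$, where $\hat{\bm q}$ is $k$-uniform and $\tau\in\mathbb R$. We have $|\mathcal S_k|\le n^{k+1}$. Apply \eqref{eq:hazard} with $x=3L$ to all singletons, and with $x=(2k+2)L$ to all sets in $\mathcal S_k$, for every $k$. The total failure probability is at most
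\[
n^{-2}+\sum_{k\ge1}n^{-k-1}\le3n^{-2}\le1/(2n).
\]
Suppose that no failure occurs. The singletons give the first item.

For the second item, we may assume that $\gamma\le1$ and that the set in question is nonempty. Lemma~\ref{l:sparse} gives a $k$-uniform approximation $\hat{\bm q}$ of $\bm q_t$ with $k\le4L/\gamma^2$. The set $S=\{i\mid\bm M(i,\hat{\bm q})<v_t-\gamma/2\}$ contains every row with $a_t(i)>\gamma$ and no row with $a_t(i)\le0$. So it belongs to $\mathcal S_k$ and is disjoint from $R_t$. Hence $\nu_t(S)\le(2k+2)L+1\le5kL\le20L^2/\gamma^2$.
\end{proof}

By Lemma~\ref{l:net}, a distribution $\mu_t$ that is spread over many profitable rows is almost orthogonal to the sum of its predecessors. In dimension $n$, this cannot happen often.

\begin{lemma}\label{l:packing}
Let $c,B>0$ and let $A$ be a set of iterations. Suppose that for each $t\in A$ there is a vector $\bm y_t$ such that $0\le\bm y_t\le\mu_t$ componentwise, $\|\bm y_t\|_1\ge c$, and $\bm y_t^\top\nu_t\le B$. Then $|A|\le2nB/c^2$.
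\end{lemma}
\begin{proof}
It suffices to consider finite $A$. By the Cauchy--Schwarz inequality,
\[
\frac{c^2|A|^2}{n}\le\Big\|\sum_{t\in A}\bm y_t\Big\|_2^2
\le2\sum_{t\in A}\bm y_t^\top\sum_{s\in A,\,s\le t}\bm y_s
\le2\sum_{t\in A}\bm y_t^\top\nu_t\le2B|A|.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:uniform}
Run Algorithm~\ref{alg} with noise $\uniform(0,w)$, $w>0$, on a game of size $n$, with any initial strategies and any solver. With probability at least $1-1/n$, for all $T\ge1$,
\[
\gap(\bar{\bm p}_T,\bar{\bm q}_T)\le\frac{16wL+64L+640nL^3/w}{T}.
\]
In particular, for $w=\sqrt n\ln n$ the output is then an $\varepsilon$-NE whenever $T\ge700\sqrt n\ln^2n/\varepsilon$.
\end{theorem}
\begin{proof}
Assume that the conclusion of Lemma~\ref{l:net} holds for both players. Define $\theta_t<1$ by $\sum_i(a_t(i)-\theta_t)_+=w/2$, and put
\[
y_t(i)=\frac{(a_t(i)-\theta_t)_+}{2w}.
\]
Then $\|\bm y_t\|_1=1/4$, and $\bm y_t\le\mu_t$ by Lemma~\ref{l:oracle}. Fix a row $i$. We have $a_t(i)\le2w\mu_t(i)+(\theta_t)_+$ for all $t$, and $a_t(i)\le0$ once $i\in R_t$. The first item of Lemma~\ref{l:net} therefore gives
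\begin{equation}\label{eq:split}
\sum_{t=1}^Ta_t(i)\le8wL+\sum_{t\ge1}(\theta_t)_+=8wL+\int_0^1N(\gamma)\,d\gamma,
\end{equation}
where $N(\gamma)$ is the number of iterations with $\theta_t>\gamma$.

We bound $N(\gamma)$ in two ways. Let $\theta_t>\gamma>0$. Then $\bm y_t$ vanishes on $R_t$, so $\bm y_t^\top\nu_t\le L$ by the first item of Lemma~\ref{l:net}. By the second item,
\[
\bm y_t^\top\nu_t=\frac1{2w}\int_{\theta_t}^\infty\nu_t(\{i\mid a_t(i)>u\})\,du
\le\frac1{2w}\int_\gamma^\infty\frac{20L^2}{u^2}\,du=\frac{10L^2}{w\gamma}.
\]
Lemma~\ref{l:packing} with $c=1/4$ yields $N(\gamma)\le32nL$ and $N(\gamma)\le320nL^2/(w\gamma)$. We use the first bound for $\gamma\le1/n$ and the second one for $\gamma>1/n$, obtaining
\[
\int_0^1N(\gamma)\,d\gamma\le32L+320nL^3/w .
\]
Substitute this into \eqref{eq:split}, add the same bound for the column player, and apply \eqref{eq:regret}.
\end{proof}

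The subgames need not be solved exactly. Suppose that $\tuple{\bm p_t,\bm q_t}$ has gap at most $\varepsilon'$ within its subgame. Replace $v_t$ by $\min_{i\in R_t}\bm M(i,\bm q_t)$ in the definition of $a_t$, and by $\max_{j\in C_t}\bm M(\bm p_t,j)$ in that of $b_t$. The proofs are unchanged, and \eqref{eq:regret} becomes an inequality with an extra term $\varepsilon'T$. So the bound on the gap increases by $\varepsilon'$.

For Gumbel noise, the same two lemmas give a much smaller speed-up. The next section shows that this is inherent.

\begin{theorem}\label{th:gumbel}
Let $\varepsilon\in(0,1]$. With Gumbel noise of scale $2/\ln n$, Algorithm~\ref{alg} returns an $\varepsilon$-NE of any game of size $n$ with probability at least $1-1/n$ after $O(n^{1-\varepsilon/16}L/\varepsilon+\sqrt nL^2/\varepsilon^3)$ iterations.
\end{theorem}
\begin{proof}
Assume again that the conclusion of Lemma~\ref{l:net} holds for both players, and let $\gamma=\varepsilon/8$. We have $\mu_t(i)=n^{a_t(i)/2}/W_t$, where $W_t=\sum_in^{a_t(i)/2}$. Call $t$ \emph{heavy} if $W_t>2n^{1+\gamma/2}$.

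For a heavy $t$, let $\bm y_t$ be the restriction of $\mu_t$ to the rows with $a_t(i)>\gamma$. The other rows contribute at most $n^{1+\gamma/2}$ to $W_t$, so $\|\bm y_t\|_1\ge1/2$. Each component of $\bm y_t$ is at most $1/(2\sqrt n)$, so $\bm y_t^\top\nu_t\le10L^2/(\gamma^2\sqrt n)$. By Lemma~\ref{l:packing}, at most $80\sqrt nL^2/\gamma^2$ iterations are heavy.

Fix a row $i$. If $t$ is not heavy and $a_t(i)>2\gamma$, then $i\notin R_t$ and $\mu_t(i)\ge n^{\gamma/2-1}/2$. By Lemma~\ref{l:net}, this happens at most $8Ln^{1-\gamma/2}$ times. Hence \eqref{eq:regret} gives
\[
\gap(\bar{\bm p}_T,\bar{\bm q}_T)\le4\gamma+\frac{16Ln^{1-\gamma/2}+160\sqrt nL^2/\gamma^2}{T}.
\]
Since $4\gamma=\varepsilon/2$, the claim follows.
\end{proof}

\section{Lower Bounds}

This section presents two games in which SDO is slow to generate a strategy that it needs. We say that sets $R,C$ \emph{support an $\varepsilon$-NE} if the whole game has an $\varepsilon$-NE in $\Delta_R\times\Delta_C$.

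Both games have the form $\bm M(i,j)=1/2-\bm G(i,j)$ with $|\bm G(i,j)|\le1/2$. We call $\bm G(i,\bm q)$ the \emph{gain} of the row $i$. Both have a row $\star$ with constant gain $3\varepsilon$, while every other row gains less than $\varepsilon$ against the uniform distribution on the columns. Thus a pair that does not use $\star$ has gap greater than $2\varepsilon$, and
\begin{equation}\label{eq:star}
R,C\text{ support an $\varepsilon$-NE only if }\star\in R .
\end{equation}
We hide $\star$ by making sure that in each iteration many other rows gain at least as much.

\begin{example}\label{ex:hide}
Let $0<\varepsilon\le1/48$. Let $m\ge1/\varepsilon$ and $K\ge1$ be integers with $40mK\le n$, and let $0<\delta\le1/(12m)$. The columns are $j\in[m]$. Besides $\star$, there are three kinds of rows:
\begin{itemize}
\item for each $k\in[m]$, $K$ identical \emph{caps of $k$}, with gain $\ind{j=k}-1/2$;
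\item for each $k\in[m]$, $K$ identical \emph{blocks of $k$}, with gain $\ind{j=k}/3$;
\item $n-1-2mK\ge n/2$ identical \emph{flat} rows, with gain $\delta j/m$.
\end{itemize}
Against the uniform distribution, these rows gain at most $1/(3m)<\varepsilon$. The algorithm starts from a flat row and an arbitrary column.
\end{example}

The game is a race. The column player keeps finding new columns, and the row player often spends two iterations on disabling one, first by a cap and then by a block. Given $R$, define the \emph{capacity} of a column to be $0$ if $R$ contains one of its blocks, $1$ if $R$ contains one of its caps but none of its blocks, and $2$ otherwise. Let $\Phi(R,C)$ be the total capacity of the columns in $C$. We first describe the subgame equilibria.

\begin{lemma}\label{l:subgame}
Suppose that $R$ contains a flat row, $\star\notin R$, and $\Phi(R,C)\ge2$. Let $\bm q$ be any optimal strategy of the column player in $\bm M[R,C]$.
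\begin{enumerate}
\item Some column has probability at least $1/2$. So its $K$ blocks gain at least $1/6$.
\item At most one column $h$ of capacity $2$ has $q_h>0$. If it exists, then $K$ rows other than the blocks of $h$ gain at least as much as the blocks of $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ be the value of the subgame in terms of gains. The flat row ensures $u>0$. If the columns of $C$ are played in proportion to their capacities, no cap or block in $R$ has a positive gain. Hence $u\le\delta$.

Put $c_j=3u$, $c_j=1/2+u$ or $c_j=\infty$ if the capacity of $j$ is $0$, $1$ or $2$, respectively. The caps and blocks of $j$ in $R$ gain at most $u$ iff $q_j\le c_j$. They gain less than $u$ if $q_j<c_j$. Call $j$ \emph{loose} if $0<q_j<c_j$.

Suppose that two columns $j<j'$ are loose. Move a small amount of probability from $j'$ to $j$. The strategy remains optimal, and now the flat rows and the caps and blocks of $j$ in $R$ gain less than $u$. Next, mix in $\bm e_j$ with a small positive weight. These rows still gain less than $u$. So do all other rows of $R$, because their gain against $\bm e_j$ is at most $0<u$. This contradicts the definition of $u$. Thus at most one column is loose. A column $h$ as in the second item is loose, so it is unique.

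If some column $g$ of capacity $1$ has $q_g=c_g$, then $q_g\ge1/2\ge q_h$, and the blocks of $g$ prove both items. Otherwise, the columns that are not loose have total probability at most $3um\le1/4$. Then there is a loose column with probability at least $3/4$, which proves the first item. If $h$ exists, it is this column, and its caps gain $q_h-1/2\ge q_h/3$.
\end{proof}

Fix a continuous noise distribution. Its distribution function is uniformly continuous, so we can choose $\delta$ so small that a noise variable $z$ satisfies
\begin{equation}\label{eq:delta}
m^2\sup_{x\in\mathbb R}P(|z-x|\le\delta)\le1/200 .
\end{equation}
Let $\rho>0$ be an upper bound on $P(\pbr_r(\bm q)=\star)$ that is valid for all $\bm q$ with $\max_jq_j\ge1/2$.

\begin{lemma}\label{l:race}
Assume \eqref{eq:delta} and $T\le\min\{m/400,1/(4\rho)\}$. In Example~\ref{ex:hide}, for every solver, $\star\notin R_{T+1}$ with probability at least $1/2$.
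\end{lemma}
\begin{proof}
Let $\Phi_t=\Phi(R_t,C_t)$, so $\Phi_1=2$. Let $\tau$ be the first $t$ such that $\Phi_t\le1$ or $\star\in R_t$. Consider an iteration $t\le T$ with $t<\tau$, and condition on the history up to the choice of $\tuple{\bm p_t,\bm q_t}$.

Let $D\in\{0,1,2\}$ be the capacity that the columns of $C_t$ lose when $i_t$ is added. We have $D=2$ only if $i_t$ is a block of a column of capacity $2$. The blocks of columns outside the support of $\bm q_t$ gain $0$, which is less than the gain of the flat rows. By Lemma~\ref{l:oracle}, each of these blocks has probability at most $2/n$, and together they have at most $2mK/n\le1/20$. By Lemmas~\ref{l:oracle} and~\ref{l:subgame}, the blocks of the remaining column $h$, if it exists, have total probability at most $1/2$. Hence $P(D=2)\le0.55$.

Now condition also on $i_t$. Call a column \emph{new} if it is not in $C_t$ and has capacity $2$ with respect to $R_{t+1}$. At least $m-2t$ columns are new. If $\delta$ were replaced by $0$, every new column would be a best response to $\bm p_t$. By Lemma~\ref{l:oracle}, each would be returned with probability at least $1/m$. Restoring $\delta$ changes the outcome only if two perturbed utilities were within $\delta$ of each other. By \eqref{eq:delta}, this has probability at most $1/200$. So $j_t$ fails to be new with probability at most $2t/m+1/200\le1/100$.

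Since $\Phi_{t+1}\ge\Phi_t-D+2\cdot\ind{j_t\text{ is new}}$, we obtain
\[
E[4^{\Phi_t-\Phi_{t+1}}]\le E[4^{D-2}]+\frac{16}{100}\le0.55+\frac{0.45}{4}+0.16<1 .
\]
Thus $4^{-\Phi_{\min\{t,\tau\}}}$, $t\le T+1$, is a supermartingale starting at $1/16$. It reaches $1/4$ with probability at most $1/4$. By the first item of Lemma~\ref{l:subgame}, the probability that $i_t=\star$ for some $t\le T$ with $t<\tau$ is at most $T\rho\le1/4$. If neither event occurs, then $\tau>T+1$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $0<\varepsilon\le1/48$, and let $n$ be sufficiently large in terms of $\varepsilon$. For every continuous noise distribution, there are a game of size $n$ and initial strategies such that, for every solver, $R_{T+1},C_{T+1}$ support no $\varepsilon$-NE with probability at least $1/2$. Here, with absolute constants,
\begin{enumerate}
\item $T=\Omega(\sqrt n)$ for every such distribution;
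\item $T=\Omega(w+n/(w\log n))$ for $\uniform(0,w)$ with $1\le w\le n$;
\item $T=\Omega(n^{1-18\varepsilon})$ for Gumbel noise of any scale.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Example~\ref{ex:hide} with $m=\lfloor n/(40K)\rfloor$ and $\delta$ satisfying \eqref{eq:delta}. By \eqref{eq:star} and Lemma~\ref{l:race}, it remains to choose $K$ and $\rho$. If $\max_jq_j\ge1/2$, then $K$ blocks gain at least $1/6>3\varepsilon+1/12$. Moreover, at least $n/2$ flat rows have a positive gain.

For the first item, take $K=\lfloor\sqrt n\rfloor$. By Lemma~\ref{l:oracle}, we can take $\rho=1/K$.

For the second item, first take $K=1$. Comparing $\star$ with the flat rows in the third item of Lemma~\ref{l:oracle} gives $\rho=1/w+2/n\le3/w$. So $T=\Omega(w)$ is admissible, which suffices for $w\ge\sqrt n$. For $w<\sqrt n$, we can also take $K=\lceil12wL\rceil$. The row $\star$ wins only if the noise of each of the $K$ blocks is at most $w-1/12$. This has probability $(1-1/(12w))^K\le1/n$. So $T=\Omega(n/(wL))$ is admissible, and we use the better of the two games.

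For the third item, take $K=1$ and $\lambda=18\varepsilon$. Since $x+y\ge x^\lambda y^{1-\lambda}$ for $x,y>0$, the probability of $\star$ at scale $\beta$ is at most
\[
\frac{e^{3\varepsilon/\beta}}{e^{1/(6\beta)}+n/2}\le(n/2)^{\lambda-1}=:\rho.\qedhere
\]
\end{proof}

The original SDO stops only when it holds an $\varepsilon$-NE supported by its current sets. Theorem~\ref{th:lower} therefore bounds its expected number of iterations too, and answers the closing question of \citet{dh} negatively. For uniform noise of constant width, which they use, the bound is $\Omega(n/\log n)$.

The second example shows that the factor $1/\varepsilon$ in Theorem~\ref{th:uniform} is also necessary. That theorem covers all solvers, so we may now choose the solver. We use the standard fact that a $d\times d$ Hadamard matrix realizes every sign pattern with margin $1/\sqrt d$.

\begin{example}\label{ex:pairs}
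Let $n^{-1/12}\le\varepsilon\le1/48$. Let $d$ be the largest power of two not exceeding $(48\varepsilon)^{-2}$, and let $\bm H\in\{\pm1\}^{d\times d}$ satisfy $\bm H\bm H^\top=d\bm I$. Let $r$ be the largest even number such that $K=\binom r2$ satisfies $K^2d\le n/2$. Then $Kd=\Theta(\sqrt n/\varepsilon)$. Since $d\le n^{1/6}$, we also have $r/d=\Omega(n^{1/24})$.

The columns are the triples $(x,b,\sigma)\in[r]\times[d]\times\{\pm1\}$. We call $x$ the \emph{label} of the column. For each two-element set $Q\subseteq[r]$ and each $a\in[d]$, there are $K$ identical rows of \emph{type} $(Q,a)$, with gain
\[
\tfrac12\ind{x\in Q}-\tfrac38+\tfrac1{16}\sigma\bm H(a,b).
\]
Against the uniform distribution, they gain $1/r-3/8<0$. There are also the row $\star$ and a \emph{zero row} with constant gain $0$. The algorithm starts from the zero row and an arbitrary column.
\end{example}

\begin{theorem}\label{th:eps}
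Let $n$ be sufficiently large and $n^{-1/12}\le\varepsilon\le1/48$. There is a solver for Example~\ref{ex:pairs} such that, for every noise distribution, $R_{T+1},C_{T+1}$ support no $\varepsilon$-NE with probability at least $1/2$, where $T=\lfloor Kd/8\rfloor=\Omega(\sqrt n/\varepsilon)$. The distribution may have atoms and may be chosen adaptively for each call.
\end{theorem}
\begin{proof}
Call $\bm q\in\Delta_{C_t}$ \emph{hiding} if no row of $R_t$ has a positive gain against it and at least $Kd/2$ rows gain at least $3\varepsilon$. The zero row and a hiding strategy form an NE of the subgame. Our solver returns such a pair whenever one exists. In that case, Lemma~\ref{l:oracle} shows that $i_t=\star$ with probability at most $2/(Kd)$, and that $j_t$ is uniform conditional on the history and on $i_t$. We may thus take these columns from an i.i.d.\ uniform sequence. Since $2T/(Kd)\le1/4$, it suffices to show that, with probability $1-o(1)$, a hiding strategy exists in every iteration $t\le T$ with $\star\notin R_t$.

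For $t=1$, the initial column is hiding, because the rows whose pair contains its label gain at least $1/16\ge3\varepsilon$.

Next, let $2\le t\le T_0:=\binom{r/2}{2}$. Call a pair $Q$ \emph{free} if both of its labels occur in $C_t$ and $R_t$ has no row of any type $(Q,a)$. Given a free pair, average two columns of $C_t$ with these labels. The $Kd$ rows with the pair $Q$ gain at least $1/16$, and the rows with other pairs gain at most $1/4-3/8+1/16<0$. So this average is hiding.

It remains to find a free pair. With probability $1-O(1/r)$, the columns $j_0,j_1,j_2$ have distinct labels and the first two labels do not form the pair of $i_1$. This settles $t=2$. For $3\le k\le r/2$, the number of labels in $C_t$ stays equal to $k$ for more than $k-2$ iterations with probability $(k/r)^{k-2}\le2^{3-k}k/r$. These probabilities sum to $O(1/r)$. Suppose that none of these events occurs, and let $C_t$ have $k\ge3$ labels. If $k\le r/2$, then
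\[
t-1\le1+\sum_{l=3}^k(l-2)=1+\binom{k-1}2<\binom k2 .
\]
If $k>r/2$, then $t-1<T_0\le\binom k2$. At most $t-1$ rows have been added, so a free pair exists in both cases.

Finally, let $T_0<t\le T$. The set $C_{T_0+1}$ contains all columns except with probability at most $2rd\,e^{-T_0/(2rd)}=o(1)$. Assume that it does. Since $t\le Kd/2$, there is a pair $Q$ such that at most $d/2$ types $(Q,a)$ occur in $R_t$. Put $\xi_a=-1$ for these $a$, and $\xi_a=1$ otherwise. The vector $\bm y=d^{-3/2}\bm H^\top\bm\xi$ satisfies $\bm H\bm y=\bm\xi/\sqrt d$ and $\|\bm y\|_1\le\sqrt d\,\|\bm y\|_2=1$. Hence there is a distribution of $(b,\sigma)$ with $E[\sigma\bm e_b]=\bm y$. Choose the label independently, giving probability $3/8$ to each element of $Q$ and $1/4$ to a third label.

Against this strategy, a row of type $(Q,a)$ gains $\xi_a/(16\sqrt d)$. This is negative for the types in $R_t$. It is at least $3\varepsilon$ for the remaining types, which comprise at least $Kd/2$ rows. A row with another pair gains at most $5/16-3/8+1/16=0$. So the strategy is hiding.
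\end{proof}

\section{Efficient Perturbations}

\citet{dh} note that perturbing an oracle is costly in unstructured games, because every pure strategy receives its own noise. For wide uniform noise, most of this work can be skipped.

\begin{theorem}\label{th:cost}
In a game of size $n$ with noise $\uniform(0,w)$, one can sample $\pbr_r(\bm q)$ exactly while evaluating $\bm M(i,\bm q)$ for at most $1+n/w$ rows in expectation. The same holds for the columns.
\end{theorem}
\begin{proof}
Let $m\le n$ be the number of rows. Generate the noise values in decreasing order by putting $z_{(0)}=w$ and $z_{(k)}=z_{(k-1)}U_k^{1/(m-k+1)}$ for $k=1,\dots,m$, where the $U_k\sim\uniform(0,1)$ are independent. These are distributed as the order statistics of $m$ samples from $\uniform(0,w)$. Assign them to distinct rows chosen uniformly at random. Stop as soon as $z_{(k)}<z_{(1)}-1$. The payoffs lie in $[0,1]$, so no row from this point on can win. A row $i$ is thus evaluated only if $z_i+1\ge\max_{j\ne i}z_j$. By Lemma~\ref{l:oracle}, this has probability at most $1/w+1/m$.
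\end{proof}

For $w=\sqrt n\ln n$, Algorithm~\ref{alg} therefore needs no optimization oracle. It suffices to sample pure strategies uniformly and to evaluate them against a mixed strategy. The perturbed best responses of the whole run in Theorem~\ref{th:uniform} take $O(n\log n/\varepsilon)$ such evaluations in expectation, as many as $O(\log n/\varepsilon)$ exhaustive best-response computations.

\section{Conclusions}

In the worst case, i.i.d.\ perturbations speed up the generation of good strategies in DO quadratically, and no more. Uniform noise of width about $\sqrt n$ together with averaging attains the optimal $\widetilde\Theta(\sqrt n/\varepsilon)$ iterations. Narrow uniform noise and Gumbel noise are nearly linear for small $\varepsilon$. The best noise for DO is thus very different from the noise that makes SFP logarithmic.

Our lower bound $\Omega(\sqrt n)$ for continuous noise holds for all solvers, but the additional factor $1/\varepsilon$ uses a particular one. We do not know whether a careful choice among the subgame equilibria improves the dependence on $\varepsilon$.

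\end{document}
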